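\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{EILAND: An Eikonal Algorithm for Distributed Sensor Localization with Error Bounds Independent of the Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This correspondence gives a nonlinear replacement for DILAND, the distributed localization algorithm of Khan, Kar and Moura in $\mathbb{R}^m$. As in their work, each sensor lies in a simplex formed by $m+1$ neighbors and receives their location estimates over one-way links. The new algorithm, EILAND, adds one local term to the barycentric update. With consistent distance estimates, it converges almost surely (a.s.) to the exact locations, under zero-mean channel noise of bounded variance and any link failures that leave each link active infinitely often. We also prove a finite-time bound for sensors interior to their simplices. Suppose that the links are perfect, the simplices have bounded aspect ratio, and the distances have arbitrary relative errors of small size $\eps$. Then the limiting error is $O(\eps D)$, where $D$ is the diameter of the network, however many sensors there are. With $m+1$ anchors this order is optimal, even for centralized estimators. If the links have comparable lengths and the network is $L$ link lengths wide, this accuracy is reached in $O(L+\log(1/\eps))$ rounds from any start in the convex hull of the anchors. When such a network has a sensor at distance of order $D$ from all anchors, every algorithm needs order $L$ rounds, whereas DILAND needs order $L^2$ rounds and can have a limiting error of order $\min\{\eps L,1\}D$.
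\end{abstract}

\section{Introduction}\label{intro}
In a large sensor network, a few nodes, the \emph{anchors}, know where they are. The remaining nodes, the \emph{sensors}, must infer their locations from measured distances to their neighbors. Khan, Kar and Moura~\cite{diloc} turned this problem into a linear iteration, DILOC. Each sensor selects $m+1$ neighbors whose convex hull contains it and repeatedly averages their estimates, using its barycentric coordinates as weights. Their algorithm DILAND~\cite{diland} computes the weights from running estimates of the distances. The main theorem of~\cite{diland} states that DILAND converges a.s.\ to the true locations if these estimates are consistent.

That theorem does not say how long convergence takes, or how accurate the distances must be. In a large network both answers are unfavorable. Barycentric averaging is governed by a random walk without drift, which needs about $L^2$ steps to reach an anchor $L$ hops away. Distance errors can accumulate over all of these steps. We show that a relative distance error $\eps$ can thus become a relative location error of order $\min\{\eps L,1\}$. This error belongs to the solution of the barycentric equations, so solving them faster does not reduce it.

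Here we remove both losses by using information that barycentric coordinates discard: \emph{a Cartesian coordinate has a gradient of length one}. A sensor can compute, from distances alone, the slope of the affine function that interpolates its neighbors' estimates of a coordinate. EILAND (eikonal iteration for localization with noisy distances) corrects the barycentric average in proportion to the deviation of this slope from one. It uses the same links, message sizes and distances as DILAND. We prove three results.
\begin{enumerate}
\item \emph{Convergence} (Theorem~\ref{thm:as}). EILAND converges a.s.\ under the triangulation and consistency hypotheses of~\cite{diland}. This remains true with martingale-difference channel noise of bounded variance, and with link failures of unknown law, provided that each link is active infinitely often.
\item \emph{A finite-time bound} (Theorem~\ref{thm:main}). For sensors interior to their simplices, and errors below a threshold set by the local geometry, we bound the location error on every sample path. Distance errors may be biased, dependent or adversarial. They contribute at most $20\chi\eps D$ per coordinate, where $\chi$ is the largest squared aspect ratio of a simplex. With perfect links and simplices of bounded aspect ratio and comparable size, an initial error of order $D$ is removed in a time linear in $L$.
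\item \emph{Lower bounds} (Theorem~\ref{thm:low}). On such networks, if some sensor is at distance of order $D$ from the anchors, the orders $\eps D$ and $L$ cannot be improved by any algorithm. DILAND misses the second by a factor of order $L$, and also the first as long as $\eps L\le1$.
\end{enumerate}

Section~\ref{pw} reviews earlier work. Section~\ref{main} presents the algorithm and the theorems, Section~\ref{ex} evaluates the bounds on two examples, and Section~\ref{conc} concludes. The proofs are in the appendices.

\section{Prior Work}\label{pw}
\subsection{The setting and DILAND}
Let $\kappa$ be a finite set of anchors and $\Omega$ a set of $M$ sensors, at distinct locations $\bx_n^\ast\in\mathbb{R}^m$. A superscript $j$ selects a coordinate, $|\cdot|$ is the Euclidean norm, $\be_1$ is the first coordinate vector, and $\mathcal{C}(\cdot)$ is the convex hull. From the structural assumptions (A1)--(A5) of~\cite{diland} we retain the following.

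\textbf{(T) Triangulation:} Each sensor $l$ is given a set $\Theta_l$ of $m+1$ other nodes, affinely independent, with $\bx_l^\ast\in\mathcal{C}(\Theta_l)$. There is a link $n\to l$ for each $n\in\Theta_l$.

Any number of anchors is allowed. No sensor is an extreme point of the set of nodes, so all sensors lie in $\mathcal{C}(\kappa)$. Let $p_{ln}$, $n\in\Theta_l$, be the barycentric coordinates of $l$. They are determined by the distances $d_{kn}$ within $\mathcal{D}_l=\{l\}\cup\Theta_l$, and the true locations solve
\begin{equation}\label{lin}
\bx_l=\sum_{n\in\Theta_l}p_{ln}\bx_n\quad(l\in\Omega),\qquad \bx_k=\bx_k^\ast\quad(k\in\kappa).
\end{equation}
The Markov chain with transition probabilities $p_{ln}$ is absorbed in $\kappa$, because the extreme points of the set of nodes reachable from a sensor are anchors.

With weights $\overline p_{ln}(t)$ computed from the distance estimates at time $t$, DILAND is
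\begin{equation}\label{dil}
\bx_l(t+1)=(1-\alpha(t))\bx_l(t)+\alpha(t)\sum_{n\in\Theta_l}\overline p_{ln}(t)\bx_n(t).
\end{equation}

\begin{theorem}[Theorem 3, \cite{diland}]\label{thm:old}
Assume (A1)--(A5) of~\cite{diland} and perfect links. Let $\alpha(t)=a/(t+1)^\delta$ with $a>0$ and $0<\delta\le1$. If the distance estimates converge a.s.\ to the true distances, then $\bx_l(t)\to\bx_l^\ast$ a.s.\ for all $l\in\Omega$.
\end{theorem}

Reference~\cite{diland} also outlines an extension to channel noise and to independent link failures with known probabilities.

\subsection{Later work and related methods}
The barycentric approach is surveyed in~\cite{survey}. Diao et al.~\cite{diao} remove the convex hull condition by using signed coordinates, and Huang and Tian~\cite{huang} treat delays and packet losses. For exact distances, finite-time convergence is obtained by Deghat et al.~\cite{deghat} in continuous time, and by Wu et al.~\cite{wu} with a conjugate gradient method that uses two-way links and network-wide sums. Error bounds for large random geometric graphs are known for other methods. Karbasi and Oh~\cite{ko} analyze a distributed shortest-path algorithm, and Javanmard and Montanari~\cite{jm} analyze a centralized semidefinite program under bounded distance errors. We know of no earlier distributed algorithm that is proved to attain error $O(\eps D)$ in time linear in $L$ from the data in (T). The scale $\eps D$ is that of John's theorem~\cite{john}, by which a map of a ball with small strain is uniformly close to an isometry.

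Our tools come from two other areas. The update below is a monotone scheme of Lax--Friedrichs type for the eikonal equation $|\nabla u|=1$; see~\cite{cl,koq} for such schemes and~\cite{sv} for eikonal solvers on unstructured meshes. Comparison with barriers is the standard way to analyze them. Subtracting the filtered noise and then shrinking an error envelope in stages follows Tsitsiklis~\cite{tsi}. What is new here is the use of such a scheme to compute coordinates from distances, and the resulting bounds.

\section{Distributed Localization by an Eikonal Iteration}\label{main}
\subsection{Models for distances and links}
At time $t$, sensor $l$ holds a table of estimates $\overline d_{kn}$, one for each unordered pair in $\mathcal{D}_l$. The tables of different sensors need not agree. A table has \emph{relative error at most $\eps$} if $|\overline d_{kn}-d_{kn}|\le\eps d_{kn}$ for all its entries. If the link $n\to l$ is active at time $t$, then $l$ receives $\bx_n(t)+\bv_{ln}(t)$. Otherwise $l$ knows that nothing arrived. The next three conditions are needed for a.s.\ convergence, but not for the finite-time bound.

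\textbf{(N1) Distances:} All estimates converge a.s.\ to the true distances. This is the consistency assumption of~\cite{diland}.

\textbf{(N2) Links:} Almost surely, every link is active infinitely often.

\textbf{(N3) Channel noise:} There are a constant $\sigma$ and a filtration $(\mathcal{F}_t)$ such that $\mathbb{E}[\bv_{ln}(t)\mid\mathcal{F}_t]=0$ and $\mathbb{E}[v^j_{ln}(t)^2\mid\mathcal{F}_t]\le\sigma^2$. The link states up to time $t$ and the noise before time $t$ are $\mathcal{F}_t$-measurable.

Let $D$ be the diameter of $\mathcal{C}(\kappa)$. For a sensor $l$, let $r_l=\max_{n\in\Theta_l}d_{ln}$, and let $\rho_l\le r_l$ be the distance from $\bx_l^\ast$ to the boundary of $\mathcal{C}(\Theta_l)$. Put $\rho=\min_l\rho_l$ and, if $\rho>0$,
\begin{equation}
\chi=\max_l\frac{r_l^2}{\rho_l^2},\qquad \Lambda=2\max_l\frac{r_l^2}{\rho_l}.
\end{equation}
The number $\chi\ge1$ depends only on the shapes of the individual sets $\mathcal{D}_l$, and not on their sizes or their number.

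\subsection{Algorithm}
Fix a sensor $l$ and label the nodes of $\Theta_l$ by $0,\dots,m$. For $1\le i,k\le m$, let
\begin{equation}\label{gram}
G_{ik}=\tfrac12(d_{0i}^2+d_{0k}^2-d_{ik}^2),\qquad h_i=\tfrac12(d_{0i}^2+d_{0l}^2-d_{il}^2).
\end{equation}
Thus $G$ is the Gram matrix of the vectors $\bx_i^\ast-\bx_0^\ast$. The barycentric coordinates are $(p_{l1},\dots,p_{lm})^T=G^{-1}h$ and $p_{l0}=1-\sum_{i\ge1}p_{li}$. For real values $y=(y_n)_{n\in\Theta_l}$, define the seminorm
\begin{equation}\label{semi}
\|y\|_l=\Big(\sum_{i,k=1}^m(G^{-1})_{ik}(y_i-y_0)(y_k-y_0)\Big)^{1/2}.
\end{equation}
It is the length of the gradient of the affine function that equals $y_n$ at $\bx_n^\ast$. If $\mathbf{1}_n$ is the indicator of $n$, then $p_{ln}/\|\mathbf{1}_n\|_l$ is the distance from $l$ to the hyperplane of the facet opposite $n$. The smallest of these distances is $\rho_l$, so $\rho_l$ can also be computed from the table. The local map of EILAND is
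\begin{equation}\label{T}
T_l(y)=\sum_{n\in\Theta_l}p_{ln}y_n+\rho_l\,(1-\|y\|_l),\qquad \rho_l=\min_{n\in\Theta_l}\frac{p_{ln}}{\|\mathbf{1}_n\|_l}.
\end{equation}
For any $a\in\mathbb{R}$ and $\mathbf{g}\in\mathbb{R}^m$,
\begin{equation}\label{aff}
y_n=a+\mathbf{g}\cdot(\bx_n^\ast-\bx_l^\ast)\ \text{ for all }n\in\Theta_l\quad\Longrightarrow\quad T_l(y)=a+\rho_l(1-|\mathbf{g}|).
\end{equation}
In particular, each true coordinate is a fixed point.

Let $\overline T_{l,t}$ be the map obtained from \eqref{gram}--\eqref{T} with the table held at time $t$, under two conventions. Negative weights are set to zero, and the weights are rescaled to sum to one, before \eqref{T} is used. If the estimated matrix $\overline G$ is not positive definite, then $\overline T_{l,t}$ is the arithmetic mean.

Sensor $l$ keeps a register $\by_{ln}(t)\in\mathbb{R}^m$ for each $n\in\Theta_l$. Fix gains $a_1,a_2,\ldots\in(0,1]$. Let $\alpha_{ln}(t)=a_i$ if the link $n\to l$ is active at time $t$ for the $i$th time, and $\alpha_{ln}(t)=0$ if it is inactive. Anchors send $\bx_k(t)=\bx_k^\ast$. EILAND is the iteration
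\begin{align}
x_l^j(t)&=\overline T_{l,t}\big((y^j_{ln}(t))_{n\in\Theta_l}\big),\qquad 1\le j\le m,\label{alg1}\\
\by_{ln}(t+1)&=(1-\alpha_{ln}(t))\,\by_{ln}(t)+\alpha_{ln}(t)\big(\bx_n(t)+\bv_{ln}(t)\big).\label{alg2}
\end{align}
No sensor needs to know $D$, $M$, $\eps$ or any link probability. The next two theorems are proved in Appendix~\ref{appA}.

\begin{theorem}\label{thm:as}
Assume (T) and (N1)--(N3). Let $\sum_ia_i=\infty$ and, unless the channel noise is zero, $\sum_ia_i^2<\infty$. Then, from any initial registers, $\bx_l(t)\to\bx_l^\ast$ a.s.\ for all $l\in\Omega$.
\end{theorem}

Call an interval of rounds a \emph{sweep} if $\prod_t(1-\alpha_{ln}(t))\le1/2$ for every link, the product being over the interval. With perfect links and unit gains, every round is a sweep. The \emph{filtered noise} started at time $t_0$ is defined by $\xi^j_{ln}(t_0)=0$ and
\begin{equation}\label{xi}
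\xi^j_{ln}(t+1)=(1-\alpha_{ln}(t))\,\xi^j_{ln}(t)+\alpha_{ln}(t)\,v^j_{ln}(t).
\end{equation}

\begin{theorem}\label{thm:main}
Assume (T) and $\rho>0$. Fix a sample path and times $t_0\le t$, and let $E_0=\max_{l,n,j}|y^j_{ln}(t_0)-x_n^{j\ast}|$. Suppose that throughout $[t_0,t]$ all tables have relative error at most $\eps$ and all filtered noises satisfy $|\xi^j_{ln}|\le\nu$, where
\begin{equation}
\eta:=20\chi\eps+\nu/\rho\le1/2.
\end{equation}
If $[t_0,t)$ contains $K$ disjoint sweeps, then for all $l\in\Omega$ and $1\le j\le m$,
\begin{equation}\label{bound}
|x_l^j(t)-x_l^{j\ast}|\le\eta D+\frac{\Lambda}{2}\exp\Big(\frac{D+2E_0-K\rho/4}{\Lambda}\Big).
\end{equation}
\end{theorem}

\subsection{Lower bounds}
Parts (a) and (b) of the next theorem apply to all algorithms, and parts (c) and (d) to DILAND. The links are perfect throughout. The proof is in Appendix~\ref{appB}.

\begin{theorem}\label{thm:low}
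Assume (T), $\rho>0$ and $0<\eps\le1/(2\sqrt\chi)$. Let $o$ be a sensor farthest from the set of anchors, and let $R$ be its distance from that set.

(a) There is a second network satisfying (T), with the same anchors and sets $\Theta_l$ and with shape parameter at most $9\chi$, whose distances have relative error at most $\eps$ as estimates for the first. Given these distances, any estimator misplaces $o$ by at least $\eps R/2$ in one of the two networks. If $|\kappa|=m+1$, then $R\ge D/(m(2+\sqrt\chi))$.

For the remaining parts, suppose that every link with an endpoint at distance less than $R$ from $o$ has length at most $r$, and put $L=R/r$.

(b) Consider any algorithm in which information crosses one link per round, in either direction, and the sensors start with no knowledge of absolute position. At any round $t<L$, it misplaces $o$ by at least $R/2$ either in the network or in its translate by $R\be_1$.

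(c) Run \eqref{dil} with exact distances and any $\alpha(t)\in[0,1]$, starting from $\bx_l(0)=\bx_l^\ast+R\be_1$ for all sensors. Then $|\bx_o(t)-\bx_o^\ast|\ge R(1-t/L^2)$.

(d) There are tables with relative error at most $\eps$ whose weights give \eqref{lin} a unique solution $\overline\bx$, and
\begin{equation}\label{amp}
|\overline\bx_o-\bx_o^\ast|\ge R\min\Big\{\frac12,\ \frac{\rho}{4r}\,\eps L\Big\}.
\end{equation}
\end{theorem}

\subsection{Discussion}
\emph{Accuracy and speed.} Take perfect links, unit gains and $0<\eps\le1/(40\chi)$. Start the registers in $\mathcal{C}(\kappa)$, so that $E_0\le D$. Such a start can be obtained by forwarding anchor locations. This takes at most $D/\rho$ rounds, since every sensor has a neighbor whose first coordinate is smaller by at least $\rho$. As $\Lambda\le2\sqrt\chi D$, Theorem~\ref{thm:main} gives
\begin{equation}\label{cor}
\max_{l,j}|x_l^j(t)-x_l^{j\ast}|\le21\chi\eps D\qquad\text{for all}\quad t\ge\frac{12D}{\rho}+\frac{4\Lambda}{\rho}\log\frac{\sqrt\chi}{\eps}.
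\end{equation}
By Theorem~\ref{thm:low}(a), this accuracy is optimal on every such network with $m+1$ anchors, up to a factor depending only on $m$ and $\chi$.

Now put $r=\max_lr_l$ and consider a family of networks in which $r/\rho$ and $D/R$ are bounded. For initial errors of order $D$, \eqref{cor} and Theorem~\ref{thm:low} give the following worst-case orders.
\begin{center}
\begin{tabular}{l|c|c}
 & rounds & limiting error\\\hline
DILAND, at least & $L^2$ & $\min\{\eps L,1\}\,D$\\
EILAND, at most & $L+\log(1/\eps)$ & $\eps D$\\
any algorithm, at least & $L$ & $\eps D$
\end{tabular}
\end{center}
The entry for the error of DILAND refers to its fixed point when the tables are held fixed.

\emph{Averaged measurements.} Suppose, as in~\cite{diland}, that the estimates are running averages of unbiased measurements. Let these be i.i.d.\ over time with variance at most $\sigma_d^2d_{kn}^2$. Keep $\rho>0$, perfect links and unit gains. Apply \eqref{bound} with $t_0=t-\lceil\sqrt t\rceil$, noting that $E_0$ stays bounded by Theorem~\ref{thm:as}. The law of the iterated logarithm then gives
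\begin{equation}
\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\ \max_{l,j}|x_l^j(t)-x_l^{j\ast}|\le20\chi\sigma_dD\quad\text{a.s.}
\end{equation}

\emph{Imperfect links.} Let each link be active with probability $q$, independently over time. Let the noise components be i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of the links. Use a constant gain $a$, take $t_0=0$, and put $\lambda=\log(4m(m+1)Mt/\gamma)$ for some $0<\gamma<1$. Given the link states, each $\xi^j_{ln}$ is centered Gaussian with variance at most $a\sigma^2$. By the Chernoff bound, a link is active at least $1/a$ times in $b=\lceil(2/a+8\lambda)/q\rceil$ rounds, except with probability at most $e^{-\lambda}$. By a union bound, with probability at least $1-\gamma$ we may take
\[
\nu=\sigma\sqrt{2a\lambda},\qquad K=\lfloor t/b\rfloor
\]
in Theorem~\ref{thm:main}. For fixed $q$, $\sigma/\rho$ and $\eta$, a gain of order $1/\lambda$ suffices, and imperfect links multiply the number of rounds by $O(\lambda)$.

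\textbf{Remark.} The optimality proved here is with respect to bounded errors of arbitrary form. We do not claim Cram\'er--Rao efficiency for independent errors. Unlike~\cite{diao,wu}, we keep the convex hull condition, and the bound \eqref{bound} deteriorates for thin simplices.

\section{Examples}\label{ex}
The figures in this section are evaluations of the bounds, not simulations. Let $m=2$, and let $\bu_0,\bu_1,\bu_2$ be unit vectors at mutual angles of $120^\circ$. They generate a triangular lattice. For an integer $L\ge2$, let the sensors be the lattice points at distance less than $L$ from the origin, with $\Theta_l=\{\bx_l^\ast+\bu_i\}_{i=0}^2$. Call the other lattice points that occur in these sets the \emph{rim}.

In the first example the rim nodes are the anchors. Then $r_l=1$, $\rho=1/2$, $\chi=\Lambda=4$, $R=L$ and $D\le2(L+1)$. With perfect links, unit gains, $E_0\le D$ and $\eps\le1/160$, the error of EILAND in each coordinate is at most
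\[
160\,\eps(L+1)+2\exp\big((48(L+1)-t)/32\big).
\]
DILAND, even with exact distances, can still have error $L/2$ at round $\lfloor L^2/2\rfloor$. Its fixed point can have error $\min\{L/2,\eps L^2/8\}$. The tables that cause this, constructed in Appendix~\ref{appB}, alter only the distances from $l$ to $\Theta_l$. Each such pair occurs in one table only, so here all sensors agree on their shared estimates.

The constant $20\chi$ is conservative. For these particular tables the seminorm is exact, and \eqref{split} below is at most $3\eps\rho_l$ in absolute value. The proof of Theorem~\ref{thm:main} then applies with $\eta=3\eps$ for $\eps\le1/6$. For $L=400$ and $\eps=0.01$, the limiting error of EILAND is below $25$ in each coordinate, while that of DILAND is at least $200$.

In the second example there are only three anchors. They form an equilateral triangle of inradius $2(L+1)$ centered at the origin, and the rim nodes are sensors with $\Theta_l=\kappa$. Now $\chi\le25$, $\Lambda\le50(L+1)$ and $D=4\sqrt3(L+1)$. For $\eps\le10^{-3}$, \eqref{cor} gives error $O(\eps L)$ after $O(L\log(1/\eps))$ rounds. The proofs of Theorem~\ref{thm:low}(b)--(d) use only that the open ball of radius $R$ about $o$ contains no anchor. Applied to the ball of radius $L$ about the origin, they give the same lower bounds as in the first example.

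\section{Conclusions}\label{conc}
Adding an eikonal term to the barycentric update preserves a.s.\ convergence under noisy distances, channel noise and link failures. On networks of well-shaped simplices it also bounds the effect of small relative distance errors by $O(\eps D)$, independently of the number of sensors. When the simplices have comparable sizes and the links are perfect, it reduces the convergence time from quadratic to linear in the width of the network. Both orders are optimal for such networks when some sensor is at distance of order $D$ from the anchors.

\appendices
\section{Convergence of EILAND}\label{appA}
We first establish two lemmas. The first concerns a single sensor.

\begin{lem}\label{lem:loc}
(i) For every table, $\overline T_{l,t}$ is nondecreasing in each argument, and $\overline T_{l,t}(y+c)=\overline T_{l,t}(y)+c$ for constants $c$. Hence it is nonexpansive in the maximum norm.

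(ii) If $\rho>0$ and the table has relative error at most $\eps\le1/(40\chi)$, then $|\overline T_{l,t}(y)-T_l(y)|\le20\chi\eps\rho_l$ whenever $\|y\|_l\le2$.
\end{lem}

\begin{IEEEproof}
Write $p_n$ and $\|\cdot\|$ for the exact weights and seminorm, and $\overline p_n$, $\overline\rho$ and $\|\cdot\|'$ for the estimated quantities.

(i) The claim is clear for the arithmetic mean. Otherwise, raising $y_n$ by $c\ge0$ raises the map by at least $c(\overline p_n-\overline\rho\|\mathbf{1}_n\|')\ge0$. The weights sum to one, and the seminorm is unchanged by adding a constant.

(ii) Place the origin at $\bx_l^\ast$. Let $\Delta_{ik}=\overline d_{ik}^{\,2}-d_{ik}^2$ and $\theta=2\eps+\eps^2$, so that $|\Delta_{ik}|\le\theta d_{ik}^2$. Put $\mu=\theta\chi\le2.025\chi\eps<0.1$.

Each $\bu\in\mathbb{R}^m$ has a unique expansion $\bu=\sum_{n\in\Theta_l}c_n(\bu)\bx_n^\ast$ with $\sum_nc_n(\bu)=0$. The barycentric coordinates of the point $\bu$ are $p_n+c_n(\bu)$. They are nonnegative for $|\bu|\le\rho_l$, which gives the first inequality in
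\begin{equation}\label{cn}
|c_n(\bu)|\le\frac{p_n|\bu|}{\rho_l},\qquad \sum_{i,k}p_ip_kd_{ik}^2=2\sum_ip_id_{il}^2\le2r_l^2.
\end{equation}
The identity follows from $\sum_ip_i\bx_i^\ast=0$. Define
\[
Q(\bu,\bu')=-\tfrac12\sum_{i,k}c_i(\bu)c_k(\bu')\,\overline d_{ik}^{\,2}.
\]
In the basis $\bx_i^\ast-\bx_0^\ast$ this form has matrix $\overline G$, and for exact distances it is the Euclidean inner product. By \eqref{cn}, $|Q(\bu,\bu)-|\bu|^2|\le\mu|\bu|^2$. Thus $(1-\mu)G\preceq\overline G\preceq(1+\mu)G$, so $\overline G$ is positive definite and
\begin{equation}\label{norms}
(1+\mu)^{-1/2}\|y\|\le\|y\|'\le(1-\mu)^{-1/2}\|y\|.
\end{equation}

Let $\overline p$ denote the weights before negative ones are removed, and put $\bb=\sum_n\overline p_n\bx_n^\ast$. Then $c_n(\bb)=\overline p_n-p_n$. The linear equations that define $\overline p$ say that $\sum_k\overline p_k\overline d_{ik}^{\,2}-\overline d_{il}^{\,2}$ does not depend on $i\in\Theta_l$. The same holds without bars. Subtract the two expressions, multiply by $c_i(\bb)$, and sum over $i$. With \eqref{cn}, this gives
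\[
2(1-\mu)|\bb|^2\le2Q(\bb,\bb)=\sum_ic_i(\bb)\Big(\sum_kp_k\Delta_{ik}-\Delta_{il}\Big)\le\frac{3\theta r_l^2|\bb|}{\rho_l}\le3\mu\rho_l|\bb|.
\]
Hence $|\bb|\le2\mu\rho_l$. In particular, $\bb$ is interior to the simplex and no weight is negative.

The number $\min_n\overline p_n/\|\mathbf{1}_n\|$ is the distance from $\bb$ to the boundary of the simplex, so it is within $|\bb|$ of $\rho_l$. By \eqref{norms},
\[
(1-2\mu)\sqrt{1-\mu}\le\overline\rho/\rho_l\le(1+2\mu)\sqrt{1+\mu},
\]
and therefore $|\overline\rho-\rho_l|\le3\mu\rho_l$. Finally, if $\mathbf{g}$ is the gradient of the affine interpolant of $y$, then
\begin{equation}\label{split}
\overline T_{l,t}(y)-T_l(y)=\mathbf{g}\cdot\bb+(\overline\rho-\rho_l)(1-\|y\|)+\overline\rho\,(\|y\|-\|y\|').
\end{equation}
For $|\mathbf{g}|=\|y\|\le2$, the three terms are bounded in absolute value by $4\mu\rho_l$, $3\mu\rho_l$ and $2.6\mu\rho_l$. These add up to $9.6\mu\rho_l\le20\chi\eps\rho_l$.
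\end{IEEEproof}

For the rest of this appendix, fix a coordinate $j$, drop it from the notation, and write $s_n=x_n^{j\ast}$. By Lemma~\ref{lem:loc}(i), we may shift the origin so that $0\le s_n\le D$ for all nodes. Let $\xi$ solve \eqref{xi}, and put $z_{ln}=y_{ln}-\xi_{ln}$. Then \eqref{alg1}--\eqref{alg2} become
\begin{equation}\label{z}
x_l(t)=F_{l,t}\big((z_{ln}(t))_n\big),\qquad z_{ln}(t+1)=(1-\alpha_{ln}(t))z_{ln}(t)+\alpha_{ln}(t)x_n(t),
\end{equation}
where $F_{l,t}(z)=\overline T_{l,t}\big((z_n+\xi_{ln}(t))_n\big)$. The map $F_{l,t}$ is nondecreasing and differs from $\overline T_{l,t}$ by at most $\max_n|\xi_{ln}(t)|$. A function on the nodes is restricted to $\Theta_l$ when it is an argument of $F_{l,t}$, $T_l$ or $\|\cdot\|_l$. We call such a function $w$ an \emph{envelope at time $t$} if $|z_{ln}(t)-s_n|\le w_n$ for every link $n\to l$.

\begin{lem}\label{lem:sweep}
Let $0\le w^-\le w$ be functions on the nodes. Suppose that for all sensors $l$ and all $t\in[t_1,t_2]$,
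\begin{equation}\label{bar}
F_{l,t}(s+w)\le s_l+w_l^-,\qquad F_{l,t}(s-w)\ge s_l-w_l^-.
\end{equation}
If $w$ is an envelope at time $t_1$, then $|x_l(t)-s_l|\le w_l^-$ on $[t_1,t_2]$. If, in addition, $[t_1,t_2)$ contains a sweep, then $(w+w^-)/2$ is an envelope at time $t_2$.
\end{lem}

\begin{IEEEproof}
We show by induction on $t\in[t_1,t_2]$ that, for all links,
\[
|z_{ln}(t)-s_n|\le w_n^-+(w_n-w_n^-)\prod_{k=t_1}^{t-1}(1-\alpha_{ln}(k)).
\]
This holds at $t_1$. If it holds at $t$, then $w$ is an envelope at $t$. Monotonicity and \eqref{bar} give $|x_n(t)-s_n|\le w_n^-$ for sensors, and the same is trivially true for anchors. The claim at $t+1$ follows from \eqref{z}. After a sweep the product is at most $1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:as}]
Start $\xi$ at time $0$. We first check that $\xi_{ln}(t)\to0$ a.s., which is trivial if there is no noise. Drop the link index. The martingale $\sum_t\alpha(t)v(t)$ has total variance at most $\sigma^2\sum_ia_i^2$, so it converges a.s. Its tail $V(t)=\sum_{k\ge t}\alpha(k)v(k)$ tends to zero, and
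\[
(\xi+V)(t+1)=(1-\alpha(t))(\xi+V)(t)+\alpha(t)V(t).
\]
By (N2), $\sum_t\alpha(t)=\infty$. Hence $\xi+V\to0$, and so $\xi\to0$. The same divergence shows that there is a sweep after any given time.

Since $G$ is positive definite, $\overline G^{-1}$, the rescaled weights and $\overline\rho$ are continuous functions of the table at the true distances. This is so even if $\rho_l=0$. The set $\{\|z\|_l\le3\}$ is compact modulo constants. By (N1), therefore,
\[
\zeta(t):=\max_l\ \sup_{\|z\|_l\le3}|F_{l,t}(z)-T_l(z)|\to0\quad\text{a.s.}
\]
Fix a sample path with these properties.

Let $H_n$ be the mean absorption time of the chain $(p_{ln})$ started at $n$. Then $\sum_np_{ln}H_n=H_l-1$ for each sensor. Choose $\beta>0$ with $\beta\|H\|_l\le1$ for all $l$, and choose $t_1$ with $\zeta(t)\le\beta/2$ for $t\ge t_1$. Let $\psi=s+\beta H+B$, where the constant $B\ge\beta$ is so large that $\psi$ is an envelope at $t_1$.

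Let $0<c\le1$. Since $\|s\|_l=1$, the triangle inequality gives $1\le\|s+c\psi\|_l\le3$ and $\|s-c\psi\|_l\le1$. Also $\sum_np_{ln}\psi_n=\psi_l-\beta$. Hence, by \eqref{T},
\[
T_l(s+c\psi)\le s_l+c(\psi_l-\beta),\qquad T_l(s-c\psi)\ge s_l-c(\psi_l-\beta).
\]
So \eqref{bar} holds with $w=c\psi$ and $w^-=c(\psi-\beta/2)$ whenever $\zeta(t)\le c\beta/2$.

Put $\vartheta=1-\beta/(4\max_n\psi_n)\in(0,1)$. Suppose that $c\psi$ is an envelope at a time from which on $\zeta\le c\beta/2$. By Lemma~\ref{lem:sweep}, at all sufficiently late times $|x_l(t)-s_l|\le c\psi_l$ and $\vartheta c\psi$ is an envelope. Since $\zeta\to0$, the supposition then holds with $\vartheta c$ in place of $c$. It holds for $c=1$, hence for $c=\vartheta^k$ and every $k$. Thus $x_l(t)\to s_l$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Start $\xi$ at $t_0$. By Lemma~\ref{lem:loc}, for all $\tau\in[t_0,t]$,
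\begin{equation}\label{eta}
|F_{l,\tau}(z)-T_l(z)|\le20\chi\eps\rho_l+\nu\le\eta\rho_l\qquad\text{if }\|z\|_l\le2.
\end{equation}
We construct an envelope that travels across the network at constant speed. Let $f(u)=\Lambda\log(1+e^{u/\Lambda})$. It satisfies
\begin{equation}\label{f}
0<f'<1,\qquad 0<f''\le f'/\Lambda,\qquad \max\{u,\Lambda f'(u)\}\le f(u)\le\Lambda e^{u/\Lambda}.
\end{equation}
The middle inequality implies $f'(u')\le e^{|u'-u|/\Lambda}f'(u)$. For $c\in\mathbb{R}$, put
\[
W_c(u)=\eta u+\tfrac12f(u+c),\qquad w_n=W_c(s_n),\qquad w_n^-=w_n-\tfrac{\rho}{4}f'(s_n+c).
\]
Then $0\le w^-\le w$, by \eqref{f} and $\rho\le\Lambda$.

We verify \eqref{bar}. Fix a sensor $l$, and let $\phi=f'(s_l+c)$ and $g=W_c'(s_l)=\eta+\phi/2\in[0,1]$. For $n\in\Theta_l$ we have $|s_n-s_l|\le r_l\le\Lambda/2$, so $W_c''\le e^{1/2}\phi/(2\Lambda)$ between $s_l$ and $s_n$. Since $r_l^2/\Lambda\le\rho_l/2$ and $e^{1/2}<2$, Taylor's theorem gives
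\[
w_n\le A_n:=w_l+g\,(s_n-s_l)+\rho_l\phi/4,\qquad n\in\Theta_l.
\]
The functions $s+A$ and $s-A$ are affine, with gradients of length $1+g\le2$ and $1-g\ge0$. By monotonicity, \eqref{aff} and \eqref{eta},
\begin{align*}
F_{l,\tau}(s+w)&\le F_{l,\tau}(s+A)\le s_l+w_l+\rho_l\phi/4-\rho_lg+\eta\rho_l=s_l+w_l-\rho_l\phi/4,\\
F_{l,\tau}(s-w)&\ge F_{l,\tau}(s-A)\ge s_l-w_l-\rho_l\phi/4+\rho_lg-\eta\rho_l=s_l-w_l+\rho_l\phi/4.
\end{align*}
As $\rho_l\ge\rho$, this proves \eqref{bar} for every $c$. By convexity of $f$,
\[
\tfrac12(w_n+w_n^-)=\eta s_n+\tfrac12\big(f(s_n+c)-\tfrac\rho4f'(s_n+c)\big)\le W_{c-\rho/4}(s_n).
\]
By Lemma~\ref{lem:sweep}, each sweep therefore replaces the envelope $W_c(s)$ by $W_{c-\rho/4}(s)$.

Since $W_{2E_0}(s_n)\ge(s_n+2E_0)/2\ge E_0$, we may start with $c=2E_0$ at time $t_0$. At the end of the $K$th sweep, $W_c(s)$ is an envelope with $c=2E_0-K\rho/4$. A last application of Lemma~\ref{lem:sweep}, from that time to $t$, gives $|x_l(t)-s_l|\le W_c(s_l)\le W_c(D)$. The upper bound on $f$ in \eqref{f} now yields \eqref{bound}.
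\end{IEEEproof}

\section{Proof of the Lower Bounds}\label{appB}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
Let $\mathcal{B}$ be the open ball of radius $R$ about $\bx_o^\ast$. It contains no anchor.

(a) Move every node by the map $\bx\mapsto\bx+\eps\max\{R-|\bx-\bx_o^\ast|,0\}\,\be_1$. This fixes the anchors and moves $o$ by $\eps R$. It changes each difference $\bx_n^\ast-\bx_k^\ast$ by a vector of length at most $\eps d_{kn}$. So the nodes remain distinct, and all distances change by a relative amount at most $\eps$.

For every unit vector $\bu$ we have $\max_{n\in\Theta_l}\bu\cdot(\bx_n^\ast-\bx_l^\ast)\ge\rho_l$. After the move, this maximum is at least $\rho_l-\eps r_l\ge\rho_l/2$. Hence the new simplex contains a ball of radius $\rho_l/2$ about the new location of $l$, while $r_l$ grows by a factor of at most $3/2$. The second network thus satisfies (T), with shape parameter at most $9\chi$. An estimator receives the same data in both networks, so it errs by at least $\eps R/2$ in one of them.

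Now let $|\kappa|=m+1$. The anchors are the vertices of $\mathcal{C}(\kappa)$, which contains the ball of radius $\rho_l$ about each sensor $l$. So $\rho_l\le R$, and every link has length at most $\sqrt\chi R$. Consider the nodes reachable from $o$ by steps from a sensor $l$ to $\Theta_l$. Their convex hull has dimension $m$, and its extreme points are anchors, so they include all $m+1$ anchors. Assign each of these nodes to a nearest anchor. The anchors assigned to the two ends of a link are at most $(2+\sqrt\chi)R$ apart. Any two anchors are therefore joined by a chain of anchors with at most $m$ steps of at most this length, and $D\le m(2+\sqrt\chi)R$.

(b) By induction, a node within $t<L$ hops of $o$ is within distance $tr<R$ of $o$, so it is a sensor. Distances are invariant under translation. The estimate of $o$ at round $t$ is therefore the same in both networks, while its two locations are $R$ apart.

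(c) The errors of the sensors are multiplied in round $t$ by $(1-\alpha(t))\mathbf{I}+\alpha(t)\mathbf{P}$, where $\mathbf{P}=(p_{ln})_{l,n\in\Omega}$. These matrices commute. Let $\mathbf{Z}_t$ be the location of the walk from $o$ that, in round $t$, takes a step of the chain $(p_{ln})$ with probability $\alpha(t)$ and otherwise stays in place. The error at $o$ is $R\be_1$ times the probability that the walk has not reached an anchor by time $t$.

Let $\tau$ be the exit time from $\mathcal{B}$. By \eqref{lin}, $\mathbf{Z}_{t\wedge\tau}$ is a martingale, and its steps have length at most $r$. Hence
\[
R^2\,\mathbb{P}[\tau\le t]\le\mathbb{E}|\mathbf{Z}_{t\wedge\tau}-\bx_o^\ast|^2\le tr^2.
\]
No anchor is reached before $\tau$, and the claim follows.

(d) In the table of sensor $l$, keep the distances within $\Theta_l$ exact and set $\overline d_{ln}=|\bx_n^\ast-\bx_l^\ast-\eps\rho\,\be_1|$. The relative error is at most $\eps$, because $d_{ln}\ge\rho$. The resulting weights are the barycentric coordinates of the interior point $\bx_l^\ast+\eps\rho\,\be_1$, so they are positive. The chain they define is therefore absorbed in $\kappa$, at a time $\tau_\kappa$ of finite mean.

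Let $\mathbf{Z}_t$ now be the location of this chain started at $o$, and let $\tau\le\tau_\kappa$ be its exit time from $\mathcal{B}$. The system \eqref{lin} has a unique solution, with $\overline\bx_o=\mathbb{E}\,\mathbf{Z}_{\tau_\kappa}$. Up to time $\tau_\kappa$, the process $\mathbf{Z}_t-\bx_o^\ast-t\eps\rho\,\be_1$ is a martingale with bounded increments. Optional stopping gives
\[
|\overline\bx_o-\bx_o^\ast|=\eps\rho\,\mathbb{E}\tau_\kappa\ge\eps\rho\,\mathbb{E}\tau.
\]
Before $\tau$, the increments of this martingale have conditional second moment at most $r^2$. Hence
\[
R\le\mathbb{E}|\mathbf{Z}_\tau-\bx_o^\ast|\le\eps\rho\,\mathbb{E}\tau+r\sqrt{\mathbb{E}\tau}.
\]
So either $\eps\rho\,\mathbb{E}\tau\ge R/2$ or $\mathbb{E}\tau\ge L^2/4$. Each case gives \eqref{amp}.
\end{IEEEproof}

\end{document}
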